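# Overfitting Without a Training Set: Critical Batch Sizes and Learning Rates for Boosting Trees with Randomized Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A booster that draws new examples on every round has no training set to overfit. We show that it can overfit all the same. We assume that the features have a density bounded above and below on $[0,1]^d$, that the labels are noisy everywhere, and that tree thresholds are drawn uniformly between neighboring training values. Take any such tree learner that is nonconstant with probability bounded away from zero. FilterBoost, run with its recommended logarithmic sample sizes, then has expected log loss at least $T^{1/3}/\mathrm{polylog}\,T$ after $T$ rounds. The same holds for stochastic gradient boosting on a stream, with unpruned least-squares trees, at every fixed batch size and learning rate.

Now suppose that round $t$ trains its tree on $O(\log t)$ examples, estimates its step from $t^a$ examples, and has learning rate $t^{-b}$ with $b<1$. The loss is unbounded whenever $2a+3b<1$. For error-minimizing stumps on the line, we prove that this boundary is exact. If $2a+3b>1$, FilterBoost is consistent. If $2a+3b<1$ and the ratio of learning rate to sample size tends to zero, then on almost all rounds its probability estimates approach 0 or 1 and its error approaches that of the nearest neighbor rule. The same dichotomy holds in every dimension for a booster of random trees.

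## 1. Introduction

FilterBoost (Bradley and Schapire, 2007) fits an additive logistic model to an unlimited supply of examples. Each weak hypothesis is trained on one fresh sample and weighted using another. In experiments it resists overfitting much better than batch boosters when estimating conditional probabilities, and its authors recommend only $O(\log t)$ examples on round $t$. Their analysis shows that each round approximately reduces the log loss. It leaves open whether the estimates converge to the true probabilities.

One might expect them to converge. No example is reused, and the noise in each step tends to zero. Stochastic gradient descent on a smooth model typically settles at an excess loss proportional to that noise.

Trees behave differently. The *expected* update of a tree booster is a smooth function of $x$, because it averages over thresholds. The *actual* update has jumps. Sampling noise therefore roughens the model at every scale, while the corrections act only at coarse scales. With learning rate $\nu$ and $n$ examples per step, the outcome after $T$ rounds is governed by
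$$T\nu^3/n^2 .$$

Section 2.1 proves a lower bound in terms of this quantity. The bound holds in every dimension and for any splitting criterion, provided that the thresholds are randomized and the updates are bounded and often nonconstant. For error-minimizing stumps on the line, Section 2.2 finds the limiting classification error when the quantity grows polynomially, and Section 2.3 proves consistency when it decays polynomially. Section 3 extends both results to random trees in any dimension.

### 1.1 Boosting on a Stream

Examples $(x,y)\in[0,1]^d\times\{-1,+1\}$ are drawn independently from a distribution $D$. Throughout, for some constants $K\ge1$ and $\eta>0$, we assume that

- $x$ has a density $D(x)\in[1/K,K]$, and
- $p^*(x)=\Pr[y=1\mid x]$ lies in $[\eta,1-\eta]$.

No smoothness is assumed. A model $F$ estimates $p^*$ by $\sigma(F)=1/(1+e^{-F})$. Its log loss is $\pi(F)=\mathrm E\ln(1+e^{-yF(x)})$, and $\pi^*$ is the minimum over all measurable $F$. Norms $\|\cdot\|_p$ refer to Lebesgue measure. Since both labels have probability at least $\eta$,
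$$\pi(F)\ge(\eta/K)\|F\|_1. \tag{1}$$

A booster starts from $F_1=0$ and sets $F_{t+1}=F_t+f_t$. We call it *consistent* if $\mathrm E\pi(F_t)\to\pi^*$. By Pinsker's inequality, $\sigma(F_t)$ then converges to $p^*$ in mean square, and the classification error converges to the Bayes error.

We write $\mathrm E_t$ and $\Pr_t$ for conditioning on everything before round $t$. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $t$ or $T$.

### 1.2 Trees with Randomized Thresholds

The training values of one feature cut $[0,1]$ into intervals, which we call *gaps*. All thresholds in a gap split the sample identically, and we assume that this tie is broken uniformly at random.

Fix a constant $L$. A round is an **$(m,\nu)$-round** if, given the past, it proceeds as follows.

1. It draws at most $m$ independent training examples, whose features have density at most $L$.
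2. By an arbitrary randomized rule it chooses $J\le m$ features $j_1,\dots,j_J$, a gap $I_i$ of each feature $j_i$, and a function $\Gamma:\{0,1\}^J\to[-1,1]$.
3. It draws independent uniform thresholds $\theta_i\in I_i$ and forms $h_\theta(x)=\Gamma([\![x_{j_1}>\theta_1]\!],\dots,[\![x_{j_J}>\theta_J]\!])$.
4. It sets $f_t=\alpha h_\theta$, where $|\alpha|\le L\nu$. The conditional mean of $\alpha$, given steps 1–3, is $L\nu$-Lipschitz in $\theta\in\prod_iI_i$ for the $\ell_1$ norm.

Step 2 allows any splitting criterion, any pruning and any bounded leaf values. A threshold drawn uniformly between neighboring values *within a node* is covered, by first conditioning on the gap in which it falls. Midpoint thresholds and fixed histogram bins are not covered.

### 1.3 Related Work

On a fixed sample, boosting forever can be inconsistent (Jiang, 2002) and drives probability estimates toward 0 and 1 (Mease et al., 2007). Early stopping restores consistency (Zhang and Yu, 2005; Bartlett and Traskin, 2007; Telgarsky, 2013). With exact access to the distribution, AdaBoost over a rich enough class of trees needs no stopping (Breiman, 2004). Our setting lies between these two: the data are unlimited, but each step is noisy.

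The classical way to control inexact steps is to make them, or their errors, square-summable. Zhang and Yu (2005) restrict step sizes in this way, and Galatenko and Livshits (2005) study coefficient errors in greedy expansions. For our schedules, square-summable noise means $a+2b>1$. For the learners of Sections 2.3 and 3, we replace this by the weaker and exact condition $2a+3b>1$.

Dombry and Duchamps (2024) study tree boosting as $\nu\to0$ with $\nu T$ fixed. In that limit $T\nu^3\to0$, so our effect is absent. Ustimenko et al. (2023) interpret the mean update of randomized trees as a kernel gradient step, a view we also use. Averaged stochastic gradient descent for kernel least squares, whose actual updates are smooth, tolerates constant steps (Dieuleveut and Bach, 2016).

Our lower bounds use an inequality of Burkholder (1973) and the theorem of Roth (1953). Our upper bound uses a Moreau envelope as a potential, as Davis and Drusvyatskiy (2019) do for stochastic optimization.

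## 2. FilterBoost with Prescribed Sample Sizes

Figure 1 gives the algorithm. It keeps the filter, the filtered edge estimate and the corrected step of Bradley and Schapire's pseudocode. Its sample sizes are fixed in advance, as they recommend in practice. It never stops, and it has a learning rate $\nu_t$, which equals 1 in the original.

> Fix $\tau\in(0,1)$ and let $A(z)=\frac12\ln\frac{1+\tau+z}{1+\tau-z}$. Set $F_1=0$. For $t=1,2,\dots$:
>
> 1. Let the filter accept $(x,y)\sim D$ with probability $q_t(x,y)=\sigma(-yF_t(x))$.
> 2. Train $h_t:[0,1]^d\to\{-1,+1\}$ on $m_t$ accepted examples.
> 3. Let $z_t$ be the mean of $yh_t(x)$ over $n_t$ further accepted examples.
> 4. Set $\alpha_t=\nu_tA(z_t)$ and $F_{t+1}=F_t+\alpha_th_t$.
>
> **Figure 1:** FilterBoost with prescribed sample sizes.

We consider the schedules
$$2\le m_t=O(\log(t+1)),\qquad n_t=t^{a+o(1)},\qquad \nu_t=t^{-b},\qquad a\ge0,\quad 0\le b<1. \tag{2}$$
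The *recommended schedule* has $m_t,n_t=\Theta(\log(t+1))$ and $\nu_t=1$.

Given $x$, the filter accepts with probability in $[\eta,1-\eta]$. Hence the acceptance rate $p_t=\mathrm E_D\,q_t$ is at least $\eta$, and accepted features have density in $[\eta/K,K/\eta]$. The following lemma describes one step. Its proof is in Appendix A.

**Lemma 1** *Condition on the past and on $h_t$, and let $G=\mathrm E_D[(p^*-\sigma(F_t))h_t]$. Then:*

*(a) $\mathrm E\alpha_t=\nu_t\beta_t(G)\,G$, where $\beta_t$ is an even, $C$-Lipschitz function with values in $[1/2,C]$, determined by the past.*

*(b) $|\alpha_t|\le C\nu_t$ and $\mathrm E\alpha_t^2\le C\nu_t^2(G^2+1/n_t)$. With probability at least $c$, $|\alpha_t|\ge\nu_t/(4\sqrt{n_t})$.*

*(c) $\mathrm E\pi(F_{t+1})\le\pi(F_t)-c\nu_tG^2+C\nu_t^2/n_t$.*

### 2.1 Analysis: Divergence of the Loss

We measure roughness by second differences. For a feature $j$ and $0<\delta\le1/4$, let
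$$\Delta F(x)=F(x+2\delta e_j)-2F(x+\delta e_j)+F(x)$$
when $x_j\le1-2\delta$, and let $\Delta F(x)=0$ otherwise. A jump in $f_t$ makes $\|\Delta f_t\|_1$ of order $\delta$. The next lemma shows that the mean update contributes only about $\delta^2$.

**Lemma 2** *In an $(m,\nu)$-round, let $g$ be the length of the shortest gap over all features. With constants depending only on $d$ and $L$:*

*(a) $\mathrm E_t\min(1,\delta/g)\le Cm^2\delta\ln(1/\delta)$;*

*(b) $\Pr_t[\Delta f_t(x)\ne0]\le Cm^3\delta\ln(1/\delta)$ for every $x$;*

*(c) $\|\mathrm E_t\Delta f_t\|_1\le C\nu m^4\delta^2\ln(1/\delta)$.*

**Proof.** A union bound gives $\Pr_t[g<u]\le2dLm^2u$. Hence
$$\mathrm E_t\min(1,\delta/g)\le\delta+\int_\delta^1\Pr{}_t[g<\delta/u]\,du,$$
which proves (a). Each threshold falls in $[x_j,x_j+2\delta]$ with conditional probability at most $\min(1,2\delta/g)$, which proves (b).

For (c), condition on steps 1 and 2. Let $B(\theta)$ be the conditional mean of $\alpha$ times the density of $\theta$, extended by zero to $\mathbb R^J$. The mean update is $\bar f=\int B(\theta)h_\theta\,d\theta$. Let $\mathbf 1\in\{0,1\}^J$ mark the thresholds on feature $j$. Since $h_\theta(x+\delta e_j)=h_{\theta-\delta\mathbf 1}(x)$, one of the two differences can be moved onto $B$:
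$$\Delta\bar f(x)=\int\big(B(\theta+\delta\mathbf 1)-B(\theta)\big)\big(h_\theta(x+\delta e_j)-h_\theta(x)\big)\,d\theta .$$
The second factor has $L_1(dx)$ norm at most $2m\delta$. The first has $L_1(d\theta)$ norm at most $L\nu m\delta+2L\nu\min(1,m\delta/g)$. These two terms come from the overlap of $\prod_iI_i$ with its translate and from their symmetric difference. Thus $\|\Delta\bar f\|_1\le6L\nu m^2\delta\min(1,\delta/g)$, and (a) finishes the proof. ■

At fine scales, then, $\Delta F_t(x)$ is nearly a martingale, and its noise accumulates. This gives the general lower bound, which is proved in Appendix B. It makes no assumption about the labels or the loss being minimized. We write $\mathrm{osc}(f)$ for the essential supremum of $f$ minus its essential infimum.

**Theorem 3** *Consider $T\ge3$ consecutive $(m,\nu)$-rounds, and let $s,\kappa>0$. Suppose that the expected number of these rounds with $\mathrm{osc}(f_t)\ge s$ is at least $\kappa T$. Then*
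$$\mathrm E\Big\|\sum_tf_t\Big\|_1\ \ge\ c\Big(\frac{\kappa}{m\ln T}\Big)^{C}\Big(\frac{Ts^4}{\nu}\Big)^{1/3}-s,$$
*where $c$ and $C$ depend only on $d$ and $L$.*

**Corollary 4** *Run FilterBoost in any dimension, with a schedule (2). Suppose that the weak learner follows steps 2 and 3 of Section 1.2 with $m=m_t$, and that on each round it returns a nonconstant hypothesis with probability at least some $\kappa_0>0$. If $2a+3b<1$, then*
$$\max\{\mathrm E\pi(F_T),\mathrm E\pi(F_{2T})\}\ge T^{(1-2a-3b)/3-o(1)}.$$
*With the recommended schedule, $\mathrm E\pi(F_T)\ge T^{1/3}/(\ln T)^C$ for all large $T$.*

**Proof.** Moving a threshold by $u$ changes $G$ by at most $2Ku$. By Lemma 1, rounds $T,\dots,2T-1$ are therefore $(O(\log T),\nu_T)$-rounds for a suitable $L$. Each has $\mathrm{osc}(f_t)\ge T^{-b-a/2-o(1)}$ with probability at least $c\kappa_0$. Apply Theorem 3 and (1). For the recommended schedule, use rounds $1,\dots,T-1$ with $\nu=1$ and $s=c/\sqrt{\ln T}$. ■

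The effect is not caused by the filter. Consider stochastic gradient boosting (Friedman, 2002) on a stream, with gradient leaf values. Each round draws $m\ge2$ examples from $D$ and fits a greedy least-squares tree to the residuals $[\![y=1]\!]-\sigma(F_t(x))$. The tree has any positive depth, is unpruned, predicts leaf means, and has randomized thresholds. The booster adds $\nu$ times this tree.

**Corollary 5** *For every fixed $m\ge2$ and $\nu>0$, this algorithm has $\mathrm E\pi(F_T)\ge T^{1/3}/(\ln T)^C$ for all large $T$.*

**Proof.** The two possible residuals of the first example differ by 1. So with probability at least $\eta$, the first two residuals differ by at least $1/2$. In that case some centered residual has magnitude at least $1/4$. After sorting by any feature, some prefix sum of centered residuals then has magnitude at least $1/8$.

The best root split therefore reduces the squared error by at least $1/(16m)$. The reduction achieved by the whole tree $h$ is at most $m\,\mathrm{osc}(h)^2/4$, so $\mathrm{osc}(h)\ge1/(2m)$. Apply Theorem 3 with $\kappa=\eta$ and $s=\nu/(2m)$, and then (1). ■

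### 2.2 Analysis: Classification

A large log loss need not harm classification. We now show that here it does.

In this section and the next, $d=1$ and the weak hypotheses are the stumps $\pm h_\theta$, where $h_\theta(x)=\mathrm{sign}(x-\theta)$ and $\theta\in[0,1]$. The **stump learner** chooses a labeling of its sample with the fewest errors among those induced by stumps, breaking ties arbitrarily. It returns a uniformly random stump inducing that labeling. If we join 0 and 1 to form a circle, $\theta$ is uniform on an arc between two neighboring sample points. Since $A$ is odd, the sign of the stump does not affect the update, and we take $h_t=h_{\theta_t}$.

Let $w_t$ be the density of $\theta_t$ given the past, and define
$$G_t(\theta)=\mathrm E_D[(p^*-\sigma(F_t))h_\theta],\qquad \rho_t=\|G_t\|_\infty,\qquad Q_t=\int w_tG_t^2 .$$
The function $G_t$ is $2K$-Lipschitz and bounded by 1. Any such function $G$ satisfies
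$$\|G\|_\infty^3\le C\|G\|_2^2. \tag{3}$$
Let $V=1+\sum_{t\le T}\nu_t^2/n_t$. Summing Lemma 1(c), and then using Lemma 1(b), gives
$$\sum_{t\le T}\nu_t\,\mathrm EQ_t\le CV,\qquad\sum_{t\le T}\mathrm E\alpha_t^2\le CV. \tag{4}$$

The density $w_t$ depends on the current model. The following lemma, proved in Appendix C, controls it whatever that model is.

**Lemma 6** *Under (2), the stump learner has the following properties.*

*(a) For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\rho_t\ge\varepsilon$ implies $Q_t\ge c_\varepsilon$.*

*(b) For each $\zeta>0$ there is $\rho_0>0$ such that, for all large $T$ and all $t\le T$, the inequality $\rho_t\le\rho_0$ implies $w_t\ge T^{-\zeta}$ everywhere. Moreover, $Q_t\ge T^{-\zeta}\|G_t\|_2^2$ for every value of $\rho_t$.*

*(c) For $T\ge3$ and $t\le T$, there is a function $\bar w_t$ with $\bar w_t(0)=\bar w_t(1)$ and $0\le\bar w_t\le w_t\le\bar w_t+CT^{-2}\ln^2T$. Its supremum and Lipschitz constant are at most $C\ln^3T$.*

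Let $err_t$ be the error of $\mathrm{sign}(F_t)$. Let $R_{NN}=2\,\mathrm E[p^*(1-p^*)]$, the asymptotic error of the nearest neighbor rule (Cover and Hart, 1967).

**Theorem 7** *Run FilterBoost with the stump learner and a schedule (2). Suppose that $2a+3b<1$ and $\nu_t/n_t\to0$. Then, for every $M>0$,*
$$\frac1T\sum_{t\le T}\Pr\big[|F_t(x)|\le M\big]\to0\qquad\text{and}\qquad\frac1T\sum_{t\le T}\mathrm E\,|err_t-R_{NN}|\to0 .$$
*The probability is over the run and an independent test point $x$.*

The proof is in Appendix D. The recommended schedule satisfies the hypotheses. For example, if the target is a single stump with 10% label noise, the error approaches 18% on almost all rounds. The booster matches the frequency of positive labels on every fixed interval, but it does so by alternating rapidly between confident predictions of each label.

### 2.3 Analysis: Conditional Probability Estimation

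Lemma 1(c) charges $\nu_t^2/n_t$ for the noise of round $t$, and these charges need not be summable when $2a+3b>1$. Most of that noise, however, lies at scales that later rounds will repair. We therefore use a potential that allows a smooth correction to $F$ at a small price. For $\phi\in L_2[0,1]$ and $r>0$, let
$$S\phi=\int\phi(\theta)h_\theta\,d\theta,\qquad \Pi_r(F)=\min_\phi\Big\{\pi(F+S\phi)+\frac{\|\phi\|_2^2}{2r}\Big\}.$$
The objective is continuous and strongly convex, so the minimum is attained.

**Lemma 8** *Let $1\le r\le r'$, let $\phi$ attain $\Pi_r(F)$, and put $v=S\phi$. Define*
$$G(\theta)=\mathrm E_D[(p^*-\sigma(F))h_\theta],\qquad\tilde G(\theta)=\mathrm E_D[(p^*-\sigma(F+v))h_\theta].$$
*Then $\phi=r\tilde G$ and $\pi(F)\le\Pi_r(F)+\frac r2\|G\|_2^2$. For all $\alpha$ and $\theta$,*
$$\Pi_r(F+\alpha h_\theta)\le\Pi_{r'}(F)+\frac{r'-r}2\|\tilde G\|_2^2-\alpha\tilde G(\theta)+\frac{C\alpha^2}{\sqrt r}.$$

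**Proof.** The identity $\phi=r\tilde G$ is the first-order condition. By convexity, $\pi(F+S\psi)$ is at least $\pi(F)-\langle G,\psi\rangle$, and also at least $\pi(F+v)-\langle\tilde G,\psi-\phi\rangle$. Adding the penalty and minimizing over $\psi$ gives
$$\Pi_r(F)\ge\pi(F)-\tfrac r2\|G\|_2^2,\qquad\Pi_{r'}(F)\ge\Pi_r(F)-\tfrac{r'-r}2\|\tilde G\|_2^2 .$$
Next, bound $\Pi_r(F+\alpha h_\theta)$ using the candidate $\phi-\alpha k$, for any $k\in L_2$. The log loss has second derivative at most $1/4$, and the terms linear in $k$ cancel. This leaves
$$\Pi_r(F+\alpha h_\theta)\le\Pi_r(F)-\alpha\tilde G(\theta)+\alpha^2\Big(\frac K8\|h_\theta-Sk\|_2^2+\frac{\|k\|_2^2}{2r}\Big). \tag{5}$$
Let $k$ be the uniform density on an interval of length $r^{-1/2}$ containing $\theta$. Then $Sk=h_\theta$ outside that interval, so the bracket is at most $C/\sqrt r$. ■

The noise is now discounted by $1/\sqrt r$. In Appendix E we decrease $r$ as the run proceeds and obtain the converse of Corollary 4.

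**Theorem 9** *Run FilterBoost with the stump learner and a schedule (2). If $2a+3b>1$, then $\mathrm E\pi(F_t)\to\pi^*$ for every distribution satisfying the assumptions of Section 1.1.*

### 2.4 Comparison of Schedules

Figure 2 summarizes the consequences. Without shrinkage, the critical sample size is $\sqrt t$. With bounded or logarithmic samples, the critical learning rate is $t^{-1/3}$. Square-summability would suggest $t$ and $t^{-1/2}$, respectively.

| $n_t$ | $\nu_t$ | Expected log loss | Limiting error |
|---|---|---|---|
| $\Theta(\log t)$ (recommended) | $1$ | at least $t^{1/3}/\mathrm{polylog}\,t$ | $R_{NN}$ |
| $t^a$, $0<a<1/2$ | $1$ | unbounded | $R_{NN}$ |
| $t^a$, $a>1/2$ | $1$ | tends to $\pi^*$ | Bayes |
| $1$ or $\Theta(\log t)$ | $t^{-b}$, $0<b<1/3$ | unbounded | $R_{NN}$ |
| $1$ or $\Theta(\log t)$ | $t^{-b}$, $1/3<b<1$ | tends to $\pi^*$ | Bayes |

**Figure 2:** FilterBoost with the stump learner on the line. Convergence to $R_{NN}$ is in the averaged sense of Theorem 7.

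These results do not contradict the experiments of Bradley and Schapire. Our lower bound has force only when $T$ greatly exceeds $n^2$, and they use $n_t=300\log(t+1)$. It shows that the robustness they observed need not last.

## 3. Random Trees in Any Dimension

Corollary 4 holds for every $d$. We now show that its boundary is attained for every $d$. For $\theta\in[0,1]^d$, let
$$h_\theta(x)=\prod_{j}\mathrm{sign}(x_j-\theta_j),$$
which is a tree of depth $d$. The **random-tree booster** follows Figure 1 with two changes. It takes $h_t=h_{\theta_t}$ for a uniform $\theta_t$, in the spirit of the totally randomized trees of Geurts et al. (2006). It also uses the linear step $A(z)=z/(1+\tau)$.

**Theorem 10** *For every $d$, Corollary 4, Theorem 7 and Theorem 9 hold for the random-tree booster, under the same conditions on the schedule.*

**Proof.** The linear step has all the properties of $A$ used in Appendix A, so Lemma 1 holds. Each round is a $(d,\nu_t)$-round with no training examples and a nonconstant hypothesis. This gives Corollary 4.

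Here $w_t=1$ and $G_t$ is Lipschitz, so Lemma 6(a,b) holds. The span of the $h_\theta$ contains the indicators of boxes. Appendix D therefore applies, with differences taken along the first feature.

For Theorem 9, we first bound the bracket in (5). The functions $e^{i\pi\langle l,x\rangle}$, where $l$ has odd integer coordinates, form an orthonormal basis of eigenfunctions of $S$. (In this paragraph $\pi$ is the usual constant.) Direct integration shows that the eigenvalue and the corresponding coefficient of $h_\theta$ both have squared modulus $\Lambda_l=\prod_j4/(\pi l_j)^2$. Choose $k$ so that $Sk$ is the projection of $h_\theta$ onto the modes with $\Lambda_l\ge1/r$. For every $u\in(0,1/2)$, the bracket is then at most
$$C\sum_l\min(\Lambda_l,1/r)\le Cr^{-u}\sum_l\Lambda_l^{1-u}=C_ur^{-u}.$$
So for $r\le2T$, Lemma 8 holds with $T^{o(1)}$ in place of $C$. The bounds on the noise terms in Step 2 of Appendix E are polynomially small and absorb this factor.

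In Step 1 of that appendix, $\omega$ is now constant in $\theta$ and at least $1/2$. By (8), the right side of (7) is at most its last term, so the first term of (9) is absent. The range of $S$ is dense, and the rest of the proof is unchanged. ■

## 4. Concluding Remarks

Fresh data alone do not prevent a tree booster from overfitting. For continuous features, noisy labels and randomized thresholds, we gave a lower bound that is independent of how the tree is chosen. For two learners we showed that its boundary is exact, and we found the limiting error on both sides.

Several questions remain. We have not proved consistency above the boundary for label-dependent trees with more than one feature. Our lower bound loses a polynomial factor in the size of the training sample, so the boundary for $m_t=t^{\Omega(1)}$ is open. So are the critical line $2a+3b=1$ and the case of midpoint thresholds.

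## Appendix A: Proof of Lemma 1

We use only the following facts on $[-1,1]$: $A$ is odd, $1/2\le A'\le C$, $|A''|\le C$, and $\tanh|A(z)|\le|z|/(1+\tau)$. We drop the subscript $t$.

Since $\mathrm E_D[qyh]=G$, the variable $z$ is the average of $n$ independent signs with mean $\mu=G/p$. Let $\psi$ be smooth, and differentiate $\mu\mapsto\mathrm E\psi(z)$ one sign at a time. The first derivative is an average of difference quotients of $\psi$, so it lies between $\inf\psi'$ and $\sup\psi'$. Likewise, the second derivative is at most $\sup|\psi''|$ in magnitude. If $\psi$ is odd, so is this function of $\mu$.

(a) Let $B(\mu)=\mathrm EA(z)$ and take $\beta(G)=p^{-1}\int_0^1B'(uG/p)\,du$.

(b) We have $\nu|z|/2\le|\alpha|\le C\nu|z|$ and
$$\max(\mu^2,1/n)\le\mathrm Ez^2\le\mu^2+1/n.$$
Also $\mathrm Ez^4\le C(\mu^4+n^{-2})\le C(\mathrm Ez^2)^2$. The Paley–Zygmund inequality gives $\Pr[z^2\ge1/(4n)]\ge c$.

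(c) As in the analysis of Bradley and Schapire, $\ln(1+u)\le u$ gives
$$\pi(F+\alpha h)-\pi(F)\le\mathrm E_D[q(e^{-\alpha yh}-1)]=p\,(\cosh\alpha-1-\mu\sinh\alpha).$$
With $\chi=\min\{C\nu,1/(1+\tau)\}$, we have $\cosh\alpha-1=\tanh(\alpha/2)\sinh\alpha\le\chi z\sinh\alpha$. The expression in parentheses is therefore at most
$$\chi(z-\mu)\sinh\alpha-(1-\chi)\,\mu\sinh\alpha .$$
The function $z\mapsto\sinh(\nu A(z))$ is odd, with derivative in $[\nu/2,C\nu]$. Hence $\mathrm E[(z-\mu)\sinh\alpha]\le C\nu/n$ and $\mu\,\mathrm E\sinh\alpha\ge\nu\mu^2/2$. Finally, $p\mu^2\ge G^2$. ■

## Appendix B: Proof of Theorem 3

**Many rounds create a jump.** Call a round *spaced* if, on each feature, its thresholds and the points 0 and 1 are pairwise at least $\ell$ apart. Given steps 1 and 2, each pair fails this test with probability at most $\min(1,2\ell/g)$. By Lemma 2(a), a round is not spaced with probability at most $Cm^4\ell\ln(1/\ell)$. This is at most $\kappa/2$ for $\ell=c\kappa^2/m^8$.

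In a spaced round, the thresholds define a grid whose cells have all sides at least $\ell$. The update $f_t$ is constant on each cell. Any two cells are joined by a path crossing at most $m$ thresholds. So if $\mathrm{osc}(f_t)\ge s$, two adjacent cells have values differing by at least $s/m$. Fix a feature $j$ such that this happens across a threshold on $j$ in at least $\kappa T/(2d)$ spaced rounds, in expectation.

Let $1/T\le\delta\le\ell/2$. In each such round, $|\Delta f_t(x)|\ge s/m$ whenever $x$ and $x+\delta e_j$ lie in the lower cell and $x+2\delta e_j$ lies in the upper one. These points $x$ have volume at least $\delta\ell^{d-1}$.

Now let $x$ be uniform and independent of the run. Let $N$ count the rounds with $|\Delta f_t(x)|\ge s/m$. The preceding paragraph and Lemma 2(b) give
$$\mathrm EN\ge\frac{\kappa\ell^{d-1}}{2d}\,T\delta,\qquad\mathrm EN^2\le C(m^3T\delta\ln T)^2,$$
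where the second bound uses $T\delta\ge1$. By the Paley–Zygmund inequality,
$$\Pr[N>\mathrm EN/2]\ge c\big(\kappa/(m\ln T)\big)^C. \tag{6}$$

**The jumps cannot cancel.** We use Burkholder's weak-type inequality: a martingale started at zero, with increments $X_t$, satisfies
$$u\Pr\Big[\sum_tX_t^2>u^2\Big]\le3\,\mathrm E\Big|\sum_tX_t\Big|\qquad\text{for all }u>0.$$
Apply it to $X_t=\Delta f_t(x)-\mathrm E_t\Delta f_t(x)$, with $x$ included in the initial information. Let $W=\sum_t|\mathrm E_t\Delta f_t(x)|$. By the triangle inequality and Markov's inequality,
$$u\Pr\Big[\sum_t(\Delta f_t(x))^2>4u^2\Big]\le3\,\mathrm E\Big|\sum_tX_t\Big|+\mathrm EW\le12\,\mathrm E\Big\|\sum_tf_t\Big\|_1+4\,\mathrm EW .$$
Take $2u=(s/m)\sqrt{\mathrm EN/2}$. The probability on the left is then bounded below by (6). Lemma 2(c) gives $\mathrm EW\le CT\nu m^4\delta^2\ln T$. Consequently there is $\xi=c(\kappa/(m\ln T))^C\le\min\{1,\ell/2,L^{-2}\}$ such that
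$$\mathrm E\Big\|\sum_tf_t\Big\|_1\ge\xi s\sqrt{T\delta}-\frac{\nu T\delta^2}{\xi}\qquad\text{for }1/T\le\delta\le\xi .$$

**Choice of scale.** Let $\delta=\big(\xi^2s/(2\nu\sqrt T)\big)^{2/3}$. The hypothesis forces $s\le2L\nu$, so $\delta\le\xi$. The right side above equals
$$\tfrac12\xi s\sqrt{T\delta}=c\,\xi^{5/3}(Ts^4/\nu)^{1/3}.$$
This proves the theorem if $\delta\ge1/T$. Otherwise the displayed quantity is less than $s$, and the claim is trivial. ■

## Appendix C: Proof of Lemma 6

Every arc has length at most 1. So $w_t(\theta)$ is at least the probability that the learner chooses the labeling induced by $h_\theta$ or by $-h_\theta$. It must do so when one of them makes no errors on the sample. Writing $m=m_t$, we obtain
$$w_t\ge2^{-m}.$$
We also use the distribution-free uniform law of large numbers for intervals (Vapnik and Chervonenkis, 1971).

(a) Suppose that $m\ge m_1(\varepsilon)$. With probability at least $1/2$, the empirical mean of $yh_\theta(x)$ is within $\varepsilon/4$ of $G_t(\theta)/p_t$ for all $\theta$. The chosen stump then has $|G_t(\theta_t)|\ge\eta\varepsilon/2$. If $m<m_1(\varepsilon)$, use $w_t\ge2^{-m}$ and (3).

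(b) Fix $\theta$, and change variables to $x'=(x-\theta)\bmod1$ and $y'=yh_\theta(x)$. Sort the sample by $x'$. Every other stump labeling is obtained from that of $h_\theta$ by flipping a nonempty prefix or suffix. The labeling of $h_\theta$ is therefore the unique optimum if all nonempty prefix and suffix sums of $y'$ are positive. Under the filtered distribution, $|\mathrm E\,y'[\![x'\in I]\!]|\le\rho_t/\eta$ for every interval $I$.

Let $\varepsilon$ be small, let $k=\lceil\varepsilon m\rceil$, and suppose that $\rho_t\le\rho_0=\eta^2\varepsilon/(4K)$. Consider the following event:

- the first $k$ examples have $x'\le\varepsilon$ and $y'=1$;
- the next $k$ have $x'>1-\varepsilon$ and $y'=1$;
- the rest have $\varepsilon<x'\le1-\varepsilon$, and their sum of $y'$ over any interval is less than $k$ in magnitude.

On this event, all prefix and suffix sums are positive. Each of the first $2k$ examples meets its condition with probability at least $\eta\varepsilon/(4K)$. Each remaining example lies in the middle with probability at least $1-2K\varepsilon/\eta\ge1/2$. Conditioned on the middle, every interval has signed mass at most $\varepsilon/2$ in magnitude. For $m\ge m_0(\varepsilon)$, the condition on the sums thus holds with probability at least $1/2$, and
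$$w_t(\theta)\ge\tfrac12\Big(\frac{\eta\varepsilon}{4K}\Big)^{2\varepsilon m+2}\Big(1-\frac{2K\varepsilon}\eta\Big)^m\ge c_\varepsilon\,e^{-Cm\varepsilon\ln(1/\varepsilon)}.$$
Since $m=O(\log T)$, this exceeds $T^{-\zeta}$ for a small enough $\varepsilon$ and all large $T$. For $m<m_0(\varepsilon)$, use $w_t\ge2^{-m}$. The bound on $Q_t$ is immediate when $\rho_t\le\rho_0$, and follows from (a) otherwise.

(c) The chosen arc runs from a sample point $u$ to another sample point $u+\ell\pmod 1$. The pair $(u,\ell)$ therefore has a density $\Phi\le m^2(K/\eta)^2$, which we extend periodically in $u$. Then
$$w_t(\theta)=\int_0^1\frac1\ell\int_{\theta-\ell}^\theta\Phi(u,\ell)\,du\,d\ell .$$
The inner integral is at most $Cm^2\ell$, and is periodic and $Cm^2$-Lipschitz in $\theta$. Define $\bar w_t$ by restricting the outer integral to $\ell\ge T^{-2}$. ■

## Appendix D: Proof of Theorem 7

**Step 1: the model is accurate on fixed intervals.** Since $\nu_t/n_t\to0$, we have $V=o(T^{1-b})=o(T\nu_T)$. By (4) and Lemma 6(a), for every $\varepsilon>0$,
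$$\frac1T\sum_{t\le T}\Pr[\rho_t\ge\varepsilon]\le\frac{CV}{c_\varepsilon T\nu_T}\to0 .$$
Expanding the acceptance rate gives
$$p_t-R_{NN}=\mathrm E_D[(2p^*-1)(p^*-\sigma(F_t))].$$
The function $2p^*-1$ can be approximated in $L_1$ by finite combinations of the $h_\theta$. Hence $T^{-1}\sum_{t\le T}\mathrm E|p_t-R_{NN}|\to0$.

**Step 2: second differences are rarely small.** Let $u=(1-2a-3b)/4>0$. Fix a positive integer $i$ and take $\delta=i\delta_0$, where $\delta_0=T^{-(1-b)/2}$. Since $V=T^{1-a-2b+o(1)}$,
$$\delta V=T^{2u+o(1)},\qquad\min_{t\le T}\ \delta\nu_t^2/n_t\ge T^{2u-1-o(1)}.$$
Let $Z_t=\Delta F_t$. By Lemma 2(c), its total drift satisfies $\sum_{t\le T}\|\mathrm E_t\Delta f_t\|_1\le T^{o(1)}$. Also $\|\Delta f_t\|_2^2\le8\delta\alpha_t^2$. Orthogonality of martingale increments and (4) give
$$\mathrm E\|Z_{T+1}\|_1\le C\sqrt{\delta V}+T^{o(1)}\le T^{u+o(1)}.$$

Let $B_{t,i}$ be the set of $x\le1-2\delta$ with $|Z_t(x)|\le4M$. Put $R=4M+2A(1)$. Let $\psi$ be the convex function equal to $z^2/2$ on $[-R,R]$ and continued linearly outside, so that $|\psi'|\le R$. Since $|\Delta f_t|\le2A(1)$,
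$$\psi(Z_{t+1})\ge\psi(Z_t)+\psi'(Z_t)\,\Delta f_t+\tfrac12(\Delta f_t)^2\,[\![x\in B_{t,i}]\!].$$
Sum over $t$, integrate over $x$ and take expectations. The bounds above yield
$$\sum_{t\le T}\mathrm E\int_{B_{t,i}}\mathrm E_t(\Delta f_t(x))^2\,dx\le T^{u+o(1)}.$$

We have $|\Delta f_t(x)|=2|\alpha_t|$ for almost every $\theta_t\in(x,x+2\delta)$. Apply Lemma 6(b) with $\zeta=u/2$, together with Lemma 1(b). Whenever $\rho_t\le\rho_0$, the integrand is at least $T^{3u/2-1-o(1)}$. The other rounds are a vanishing fraction by Step 1. Writing $|\cdot|$ for volume, we conclude that
$$\frac1T\sum_{t\le T}\mathrm E|B_{t,i}|\to0\qquad\text{for each fixed }i.$$

**Step 3: the model itself is rarely small.** Roth's theorem states that for each $\varepsilon>0$ there is $N$ such that every subset of $\{0,\dots,N-1\}$ with at least $\varepsilon N$ elements contains a nontrivial three-term arithmetic progression.

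Let $E_t=\{x:|F_t(x)|\le M\}$. If $x$, $x+i\delta_0$ and $x+2i\delta_0$ all lie in $E_t$, then $x\in B_{t,i}$. Now let $x\le1-N\delta_0$. Fewer than $\varepsilon N$ of the points $x+k\delta_0$, $0\le k<N$, lie in $E_t$, unless one of them lies in some $B_{t,i}$ with $i<N$. Integrating over $x$ gives
$$|E_t|\le N\delta_0+\varepsilon+N\sum_{i=1}^{N-1}|B_{t,i}| .$$
Since $\varepsilon$ is arbitrary and $D(x)\le K$, Step 2 proves the first claim. For the second,
$$|err_t-p_t|\le\mathrm E_D\,\sigma(-|F_t|)\le K|E_t|+e^{-M}.$$
Combine this with Step 1 and let $M\to\infty$. ■

## Appendix E: Proof of Theorem 9

Write $\pi_t=\pi(F_t)$. Let $U=\sum_{t\le T}\nu_t=\Theta(T^{1-b})$ and $P=\max_{t\le T+1}\mathrm E\pi_t\ge\ln2$. Because $2a+3b>1$ and $b<1$, there is $\varepsilon>0$ such that $\lambda=T^{-\varepsilon}$ satisfies, for all large $T$,
$$V\le\lambda^{10}\sqrt U,\qquad\nu_t/n_t\le\lambda^{10}/\sqrt U\quad\text{for }T/2\le t\le T.$$
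In particular, $\sqrt U\ge\lambda^{-10}$. Apply Lemma 6(b) with $\zeta=\varepsilon/2$, so that $T^{-\zeta}=\lambda^{1/2}$. For $1\le t\le T+1$, set
$$r_t=\sqrt U+\lambda\sum_{k=t}^T\nu_k .$$
Then $r_{t+1}\le r_t\le2r_{t+1}$ and $r_1\le2U$.

**Step 1: one round.** Apply Lemma 8 with $F=F_t$, $r=r_{t+1}$ and $r'=r_t$. Let $\omega=w_t\,\beta_t(G_t)$ and $e=G_t-\tilde G$. Lemma 1(a,b) gives
$$\mathrm E_t\Pi_{r_{t+1}}(F_{t+1})-\Pi_{r_t}(F_t)\le\nu_t\int\Big(\frac\lambda2-\omega\Big)\tilde G^2-\nu_t\int\omega\tilde Ge+\frac{C\nu_t^2(Q_t+1/n_t)}{\sqrt{r_t}}. \tag{7}$$

We have $e(\theta)=\mathrm E_D[(\sigma(F+v)-\sigma(F))h_\theta]$ and $v=rS\tilde G$. Since $\sigma$ is increasing,
$$\int\tilde Ge=\frac1r\,\mathrm E_D\big[v\,(\sigma(F+v)-\sigma(F))\big]\ge0. \tag{8}$$
Hence $\|e\|_2\le\|G_t\|_2\le\rho_t$, and (3) gives $\|e\|_\infty\le C\rho_t^{2/3}$. From $\Pi_r(F)\le\pi_t$ we get $\|\tilde G\|_2^2\le2\pi_t/r$ and $\pi(F+v)\le\pi_t$. By (1), the latter implies $\|v\|_1\le C\pi_t$.

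Consider the first term of (7). If $\rho_t\le\rho_0$, then $\omega\ge\lambda/2$ and the term is nonpositive. Otherwise it is at most $\nu_t\pi_t/r\le C\nu_t\pi_t\rho_t^{2/3}/r$.

For the second term, let $\bar\omega=\bar w_t\,\beta_t(G_t)$, with $\bar w_t$ from Lemma 6(c). Replacing $\omega$ by $\bar\omega$ costs at most $CT^{-2}\ln^2T$, and $\bar\omega$ is $C\ln^3T$-Lipschitz. Almost everywhere,
$$v'=2r\tilde G,\qquad e'=-2D\cdot\big(\sigma(F+v)-\sigma(F)\big),$$
so $ve'\le0$. Each of $v$, $e$ and $G_t$ takes opposite values at 0 and 1. Since $\beta_t$ is even, $\bar\omega ve$ takes equal values there. Integration by parts gives
$$-\int\bar\omega\tilde Ge=\frac1{2r}\int(\bar\omega'e+\bar\omega e')\,v\le\frac{\|\bar\omega'\|_\infty\|e\|_\infty\|v\|_1}{2r}.$$
The right side of (7) is therefore at most
$$C\ln^3T\cdot\frac{\nu_t\pi_t\rho_t^{2/3}}{r_t}+\frac{C\nu_t^2(Q_t+1/n_t)}{\sqrt{r_t}}+\frac{C\ln^2T}{T^2}. \tag{9}$$

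**Step 2: the expectations of (9) sum to $o(P)$.** The last term sums to $o(1)$.

For the first term, we need a weighted form of (4). Since $|\pi_{t+1}-\pi_t|\le|\alpha_t|$, Lemma 1 gives
$$\mathrm E_t\pi_{t+1}^2-\pi_t^2\le-c\nu_t\pi_tQ_t+C\pi_t\nu_t^2/n_t+\mathrm E_t\alpha_t^2 .$$
Summing and using (4) yields $\sum_{t\le T}\nu_t\mathrm E[\pi_tQ_t]\le CPV$. By (3) and Lemma 6(b),
$$\rho_t^{2/3}\le\lambda^2+\lambda^{-7}\rho_t^3\le\lambda^2+C\lambda^{-8}Q_t .$$
Also $\sum_t\nu_t/r_t\le\lambda^{-1}\ln(r_1/r_{T+1})\le C\lambda^{-1}\ln T$, and $r_t\ge\sqrt U$. The first term thus sums to at most
$$C\ln^3T\,\big(\lambda P\ln T+\lambda^{-8}PV/\sqrt U\big)=o(P).$$

For the second term, split the rounds at $T/2$. Earlier rounds have $r_t\ge c\lambda U$, and $\sum_t\nu_t/\sqrt{r_t}\le2\sqrt{r_1}/\lambda$. Therefore
$$\sum_{t\le T}\frac{\nu_t^2}{n_t\sqrt{r_t}}\le\frac{CV}{\sqrt{\lambda U}}+\frac{\lambda^{10}}{\sqrt U}\cdot\frac{2\sqrt{r_1}}\lambda\le C\lambda^9 .$$
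Lemma 1(c) gives
$$\nu_t\,\mathrm EQ_t\le C(\mathrm E\pi_t-\mathrm E\pi_{t+1})+C\nu_t^2/n_t. \tag{10}$$
The weights $1/\sqrt{r_t}$ increase with $t$ and are at most $U^{-1/4}\le\lambda^5$. Summation by parts shows that
$$\sum_{t\le T}\frac{\nu_t^2\,\mathrm EQ_t}{\sqrt{r_t}}\le CP\lambda^5+C\lambda^9 .$$

The range of $S$ contains all smooth functions vanishing at 0 and 1, so it is dense in $L_1$. As $r_1\to\infty$, it follows that $\Pi_{r_1}(0)\to\pi^*$. All terms of (9) are nonnegative, so uniformly over $t\le T$,
$$\mathrm E\,\Pi_{r_t}(F_t)\le\pi^*+o(P). \tag{11}$$

**Step 3: from the potential to the loss.** Let $I$ be a final segment of $\{1,\dots,T\}$ with
$$\sqrt U/\lambda\le\sum_{t\in I}\nu_t\le2\sqrt U/\lambda .$$
Since $\sqrt U/\lambda=o(U)$, this segment lies in $[T/2,T]$. Hence $\sum_{t\in I}\nu_t^2/n_t\le2\lambda^9$, and $r_t\le3\sqrt U$ on $I$. By (10) and Lemma 6(b),
$$\sum_{t\in I}\nu_t\,\mathrm E\|G_t\|_2^2\le C\lambda^{-1/2}P .$$
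So some $t\in I$ has $r_t\,\mathrm E\|G_t\|_2^2\le C\lambda^{1/2}P$. For this $t$, Lemma 8 and (11) give $\mathrm E\pi_t\le\pi^*+o(P)$. By Lemma 1(c), the remaining rounds add at most $C\lambda^9$. Therefore
$$\mathrm E\pi_{T+1}\le\pi^*+o(1)\cdot\max_{t\le T+1}\mathrm E\pi_t .$$
Applying this at the times when the maximum increases shows that the maximum stays bounded. It follows that $\mathrm E\pi_T\to\pi^*$. ■

## References

P. L. Bartlett and M. Traskin. AdaBoost is consistent. *Journal of Machine Learning Research*, 8:2347–2368, 2007.

J. K. Bradley and R. E. Schapire. FilterBoost: Regression and classification on large datasets. In *Advances in Neural Information Processing Systems 20*, 2007. Extended version: Data Analysis Project, Carnegie Mellon University.

L. Breiman. Population theory for boosting ensembles. *The Annals of Statistics*, 32:1–11, 2004.

D. L. Burkholder. Distribution function inequalities for martingales. *The Annals of Probability*, 1:19–42, 1973.

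T. M. Cover and P. E. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13:21–27, 1967.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29:207–239, 2019.

A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. *The Annals of Statistics*, 44:1363–1399, 2016.

C. Dombry and J.-J. Duchamps. Infinitesimal gradient boosting. *Stochastic Processes and their Applications*, 170, 2024.

J. H. Friedman. Stochastic gradient boosting. *Computational Statistics & Data Analysis*, 38:367–378, 2002.

V. V. Galatenko and E. D. Livshits. Generalized approximate weak greedy algorithms. *Mathematical Notes*, 78:170–184, 2005.

P. Geurts, D. Ernst, and L. Wehenkel. Extremely randomized trees. *Machine Learning*, 63:3–42, 2006.

W. Jiang. On weak base hypotheses and their implications for boosting regression and classification. *The Annals of Statistics*, 30:51–73, 2002.

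D. Mease, A. J. Wyner, and A. Buja. Boosted classification trees and class probability/quantile estimation. *Journal of Machine Learning Research*, 8:409–439, 2007.

K. F. Roth. On certain sets of integers. *Journal of the London Mathematical Society*, 28:104–109, 1953.

M. Telgarsky. Boosting with the logistic loss is consistent. In *26th Annual Conference on Learning Theory*, 2013.

A. Ustimenko, A. Beliakov, and L. Prokhorenkova. Gradient boosting performs Gaussian process inference. In *International Conference on Learning Representations*, 2023.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16:264–280, 1971.

T. Zhang and B. Yu. Boosting with early stopping: Convergence and consistency. *The Annals of Statistics*, 33:1538–1579, 2005.
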